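\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bbm,mathpazo}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mcl}{\mathcal}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\inner}[2]{\langle #1,\,#2\rangle}
\newcommand{\Reg}{\mathcal{R}^{*}_{T}}
\newcommand{\LOSR}{\mathrm{LOSR}}
\newcommand{\LOSE}{\mathrm{LOSE}}
\newcommand{\LOSEc}{\mathrm{LOSE}^{\mathrm{cl}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Herm}{Herm}
\DeclareMathOperator{\Pos}{Pos}
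\DeclareMathOperator{\Lin}{L}
\DeclareMathOperator{\Den}{D}

\title{Online learning of a pair of entangled quantum channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantum channel with two inputs and two outputs is often realized by two laboratories that cannot communicate.
We study online learning of such channels against arbitrary interactive measurements and convex $1$-Lipschitz losses, when each laboratory has input dimension $n\ge 2$ and output dimension $k\ge2$.
If the laboratories share only randomness, we show that the minimax regret over $T$ rounds is $\Theta(\min\{T,\sqrt{nT\ln k}\})$.
If they share an unrestricted amount of entanglement, it is $\Theta(\min\{T,k\sqrt{nT}\})$ for $k\le\sqrt n$; with classical outputs it is $\Theta(\min\{T,\sqrt{nkT}\})$ for $k\le n$.
Entanglement, which does not affect the order of the regret for states, thus turns a logarithmic dependence on the output dimension into a polynomial one.
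For $k\ge\sqrt n$, the regret with shared entanglement is within a factor $O(\sqrt{\ln n})$ of the regret for all channels between the same spaces.
The lower bounds come from an explicit family of channels that store a table in commutation relations.
The matching upper bounds rest on a Pinsker-type inequality for Gram matrices that does not depend on the dimension of the shared state.
\end{abstract}

\section{Introduction}

Predicting the behavior of a quantum system can be far cheaper than describing it.
Aaronson, Chen, Hazan, Kale and Nayak \cite{ACHKN} showed that the measurement statistics of a $d$-dimensional state can be predicted for $T$ rounds with regret $O(\sqrt{T\ln d})$, even when an adversary selects the measurements.
A classical distribution on $d$ points costs just as much, so entanglement inside the state is free for the learner.

Bansal, George, Ghosh, Sikora and Zheng \cite{BGGSZ} extended this approach to compact convex sets of positive semidefinite matrices.
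Their examples include separable states, Gram matrices of pure states, and channels.
For separable states they obtain the same bound as for all states.
For channels their bound is polynomial in the input dimension and logarithmic in the output dimension.
They also ask whether the structure of a particular set of objects can be used to obtain better bounds.

In this work we answer that question for a family of objects in which these three examples meet.
The objects are channels realized by two separated laboratories.
Whether the laboratories are entangled is the analogue of whether a state is separable, and Gram matrices turn out to be the right representation for learning them.
Without entanglement, the pair is only a constant factor harder to learn than one laboratory.
With entanglement, the regret grows linearly in the output dimension, until the pair is nearly as hard to learn as if the laboratories could communicate freely.

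\subsection{Online learning and its application to bipartite channels}

Let $\mcl K$ be a set of objects and $\mcl E$ a set of co-objects, in the terminology of \cite{BGGSZ}.
In round $t$, the learner announces $\omega_t\in\mcl K$, and the adversary reveals $E_t\in\mcl E$ and a convex $1$-Lipschitz function $\ell_t:\mathbb R\to\mathbb R$.
The regret is
\begin{equation}
\mcl R_T=\sum_{t=1}^T\ell_t(\inner{E_t}{\omega_t})-\min_{\varphi\in\mcl K}\sum_{t=1}^T\ell_t(\inner{E_t}{\varphi})\ .
\end{equation}
The \emph{minimax regret} $\Reg(\mcl K)$ is the infimum, over possibly randomized learners, of the worst-case expected regret.
For $B$-Lipschitz losses, all bounds below scale by $B$.

\subsubsection{Online learning of structured objects and related work}

Raza, Caro, Eisert and Khatri \cite{RCEK} showed that Pauli channels and channels of small gate complexity can be learned online with small regret.
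For general channels they proved a mistake lower bound linear in the input dimension, by letting the channel tabulate a Boolean function.
For states, the effect of structure has been studied for pure objects \cite{MAGR} and for restricted co-objects \cite{BL}.
Channels realized by local operations on a shared state were investigated in \cite{BGNP,Gut}.
We are not aware of earlier work on their regret.
Tabulating a function in each laboratory gives a lower bound that is only logarithmic in the output dimension.

The work closest to our upper bound concerns a classical problem.
In Christiano's online local learning \cite{Chr}, one predicts the labels of pairs of items, with $n$ items and $k$ labels.
He introduced a log-determinant regularizer on a semidefinite relaxation, and Awasthi, Charikar, Lai and Risteski \cite{ACLR} proved that it has regret $O(\sqrt{nkT})$.
For that problem, an inefficient learner attains $O(\sqrt{nT\ln k})$, and the factor $\sqrt k$ is shown in \cite{ACLR} to be essentially necessary for efficient learners under the planted clique conjecture.
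We borrow their regularizer, and for classical inputs and outputs our upper bound is in essence theirs.
What we add is the extension to quantum inputs and outputs, together with unconditional matching lower bounds.

Our lower bound uses commutation signs of Pauli operators on a maximally entangled state, as in the magic square \cite{Mer,Per}.
Bogner \cite{Bog} recently encoded an arbitrary truth table in such signs in a protocol for $f$-routing, where the two parties exchange messages.
We use the same device without communication and with short outputs.
Our construction was suggested by a theorem of Slofstra and Zhang \cite{SZ}: the incidence system of a graph with minimum degree and girth at least four has an operator solution, possibly infinite-dimensional, for every right-hand side.
The underlying task of recovering $f(u+v)$ from two separate messages is the generalized addressing problem \cite{BGKL}.

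\subsubsection{Our setting}

Fix integers $n,k\ge2$ and put $\mcl X=\C^n$, $\mcl Y=\C^k$ and $\mcl Z=\mcl Y\otimes\mcl X$.
Alice and Bob each have an input space $\mcl X$ and an output space $\mcl Y$.
We identify a channel from $\mcl X\otimes\mcl X$ to $\mcl Y\otimes\mcl Y$ with its Choi matrix $J\in\Pos(\mcl Z\otimes\mcl Z)$ and call it a \emph{bipartite channel}.
We consider three compact convex sets of bipartite channels.
\begin{itemize}
\item $\LOSR$ (local operations with shared randomness) is the convex hull of the product channels.
\item $\LOSE$ (local operations with shared entanglement) is the closure of the set of channels $X\mapsto(\Phi_1\otimes\Phi_2)(X\otimes\xi)$.
Here $\xi$ is a state on $\mcl A\otimes\mcl A$, the space $\mcl A$ has any finite dimension, and each $\Phi_i$ is a channel from $\mcl X\otimes\mcl A$ to $\mcl Y$.
\item $\LOSEc$ is defined like $\LOSE$, except that all outputs of $\Phi_1$ and $\Phi_2$ are diagonal in the standard basis.
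\end{itemize}
As in \cite{BGGSZ}, the co-objects are all interactive measurements,
\begin{equation}
\mcl E=\{E: 0\le E\le\id_{\mcl Y\otimes\mcl Y}\otimes\sigma\ \text{ for some }\sigma\in\Den(\mcl X\otimes\mcl X)\}\ .
\end{equation}
The adversary may therefore entangle the two inputs with each other and with a memory, and may measure the outputs jointly.
The number $\inner EJ\in[0,1]$ is the probability that the measurement accepts \cite{GW}.
In particular, the regret never exceeds $T$.

\subsection{Main results}

Each of the three sets contains a positive multiple of the identity, so the general theorem of \cite{BGGSZ} applies.
With the constants given there for channels, it yields the same bound $4n^2\sqrt{2T\ln(nk)}$ for all three.
The next two theorems, proved in Section~\ref{sec:final}, show how far this bound can be improved.

\begin{theorem}[Shared entanglement]\label{thm:lose}
Let $T\ge1$. If $2\le k\le\sqrt n$, then
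\begin{equation}
\tfrac1{23}\min\{T,k\sqrt{nT}\}\le\Reg(\LOSE)\le\min\{T,8k\sqrt{nT}\}\ .
\end{equation}
If $2\le k\le n$, then
\begin{equation}
\tfrac1{12}\min\{T,\sqrt{nkT}\}\le\Reg(\LOSEc)\le\min\{T,8\sqrt{nkT}\}\ .
\end{equation}
\end{theorem}

\begin{theorem}[Shared randomness]\label{thm:losr}
For all $n,k\ge2$ and $T\ge1$,
\begin{equation}
\tfrac14\min\{T,\sqrt{nT\lfloor\log_2k\rfloor}\}\le\Reg(\LOSR)\le\min\{T,16\sqrt{nT\ln k}\}\ .
\end{equation}
\end{theorem}

The upper bounds are attained by deterministic learners.
They hold for all $n,k\ge2$, and for every nonempty compact convex subset of the set in question.
The lower bounds use only classical inputs and the absolute loss.
They remain valid if the learner sees $E_t$ first and may predict any number in $[0,1]$.

Two difficulties arise in the entangled case.

\paragraph{Challenge \#1: Storing more than the laboratories can tabulate.}
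A laboratory has $n$ classical inputs and returns $\log_2k$ qubits, so its table of answers holds $n\log_2k$ bits.
Theorem~\ref{thm:lose} calls for about $nk^2$ independent bits, each of which can be read with one use of the channel.
Almost all of them must reside in the correlations between the two outputs.

\paragraph{Solution \#1: An exchange phase.}
We let the laboratories apply two Pauli operators to the halves of a maximally entangled state, in a superposition of who applies which.
The two branches differ by the sign with which the operators commute, and these signs can be prescribed freely.
In Section~\ref{sec:exchange} this yields the following.

\begin{theorem}[Retrieving an arbitrary table]\label{thm:table}
Let $m\ge0$ and let $M:\F_2^m\times\F_2^m\to\F_2$ be any function.
Suppose Alice and Bob know $M$, share $2^{2m+1}+2m+1$ EPR pairs, and receive $x$ and $y$, respectively.
Without communicating, they can do either of the following with certainty.
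\begin{enumerate}
\item[(a)] Output affine functions $\alpha,\beta:\F_2^m\to\F_2$, of $m+1$ bits each, such that $\alpha(y)+\beta(x)=M(x,y)$.
\item[(b)] If $m=2q$, output $q+1$ qubits each, on which a Pauli observable depending only on $(x,y)$ takes the value $(-1)^{M(x,y)}$.
\end{enumerate}
\end{theorem}

\paragraph{Challenge \#2: No bound on the shared dimension.}
The entropy of the shared state is unbounded, so it cannot serve as a regularizer.
Following Tsirelson \cite{Tsi}, one can instead represent the channel by inner products of vectors.
For classical data, a co-object involves one $k\times k$ block of the Gram matrix, and the analysis of \cite{ACLR} uses the nonnegativity of its entries.
An interactive measurement may involve all the inputs at once, and the entries no longer have a sign.

\paragraph{Solution \#2: A Pinsker-type inequality for Gram matrices.}
We choose the vectors so that the diagonal blocks of their Gram matrix are completely positive maps.
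This property takes the place of entrywise nonnegativity.
For a convex function $R$, write
\begin{equation}
\Delta_R(P,Q)=\tfrac12R(P)+\tfrac12R(Q)-R\bigl(\tfrac{P+Q}2\bigr)\ .
\end{equation}

\begin{theorem}[Pinsker-type inequality]\label{thm:pinsker}
Let $(\mcl K,\kappa)$ be $(\LOSE,k)$ or $(\LOSEc,1)$.
There are a compact convex set $\mcl G_\kappa$ of real positive semidefinite matrices of trace at most $2\kappa n$ and a linear map $\pi$ with $\mcl K\subseteq\pi(\mcl G_\kappa)$, such that $R(G)=-\ln\det(\id+kG)$ satisfies
\begin{equation}
\inner{E}{\pi(G)-\pi(G')}^2\le32\,\Delta_R(G,G')
\qquad\text{for all }G,G'\in\mcl G_\kappa\text{ and }E\in\mcl E\ .
\end{equation}
\end{theorem}

Theorem~\ref{thm:losr} needs a separate argument, because entangled co-objects prevent us from treating the two laboratories one at a time.
We represent a product channel by $n$ copies of each local Choi state and apply the co-object to all $n^2$ pairs of copies.
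This use of many copies is modeled on port-based teleportation \cite{IH}.

\begin{lemma}\label{lem:copies}
There are a compact convex set $\mcl L$ of density operators and a linear map $\pi$ with $\pi(\mcl L)=\LOSR$, such that the von Neumann entropy $S$ varies by at most $4n\ln k$ on $\mcl L$ and
\begin{equation}
\inner E{\pi(P)-\pi(Q)}^2\le64\,\Delta_{-S}(P,Q)
\qquad\text{for all }P,Q\in\mcl L\text{ and }E\in\mcl E\ .
\end{equation}
\end{lemma}

\subsubsection{Regret bounds for learning bipartite objects}

\paragraph{Example \#1: The price of entanglement.}
For states on $\mcl Y\otimes\mcl Y$, the regret is $\Theta(\min\{T,\sqrt{T\ln k}\})$ with or without a promise of separability.
The upper bounds are in \cite{ACHKN,BGGSZ}, and standard basis states give the lower bound.
For channels with $2\le k\le\sqrt n$ and $T\ge nk^2$, our theorems give instead
\begin{equation}
\frac{\Reg(\LOSE)}{\Reg(\LOSR)}=\Theta\Bigl(\frac{k}{\sqrt{\ln k}}\Bigr)\ ,
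\end{equation}
which is exponential in the number of output qubits.

\paragraph{Example \#2: Equal input and output dimensions.}
Let $n=k=d$ and $T\ge d^2\ln d$.
The regret is $\Theta(\sqrt{dT\ln d})$ with shared randomness and $\Omega(d\sqrt T)$ with shared entanglement.
For arbitrary bipartite channels it is $\Theta(d\sqrt{T\ln d})$; see Section~\ref{sec:apps}.
In this case, knowing that entangled laboratories cannot communicate saves at most a factor $O(\sqrt{\ln d})$.

\subsubsection{Limitations and future work}

For $k>\sqrt n$, our bounds on $\Reg(\LOSE)$ may differ by a factor $O(\sqrt{\ln n})$, and we have not closed this gap.
We treat only two laboratories of equal size.
Our learners optimize over $\LOSE$ or $\LOSR$, and we make no claim about their running time; Remark~\ref{rem:sdp} gives a variant with a tractable feasible set.

The hard channels for $k\le\sqrt n$ use $O(k^4)$ EPR pairs.
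If the shared state $\xi$ is fixed, known, and of local dimension $d$, then Theorem~\ref{thm:losr} with input dimension $nd$ and co-objects $E\otimes\xi\tp$ gives regret at most $16\sqrt{ndT\ln k}$.
So $\Omega(\ln k)$ EPR pairs are necessary for regret of order $k\sqrt{nT}$ when $k$ is large.
We do not know the right amount.

\subsection{Regret analysis}

All our upper bounds run regularized-follow-the-leader (RFTL) on a set $\mcl L$ that lies above $\mcl K$, and then project the iterates.

\begin{algorithm}[H]
\caption{RFTL on a Lifted Set}\label{alg}
\begin{algorithmic}[1]
\Require $T$, $\eta>0$, a compact convex set $\mcl L$, a linear map $\pi$ with $\mcl K\subseteq\pi(\mcl L)$, a regularizer $R$.
\State Let $\mcl L'=\mcl L\cap\pi^{-1}(\mcl K)$ and let $P_1$ minimize $R$ over $\mcl L'$.
\For{$t=1,\dots,T$}
\State Announce $\omega_t=\pi(P_t)$ and receive $E_t$ and $\ell_t$.
\State Let $\nabla_t=\ell_t'(\inner{E_t}{\omega_t})E_t$, where $\ell'_t$ is a subderivative.
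\State Let $P_{t+1}$ minimize $\eta\sum_{s\le t}\inner{\nabla_s}{\pi(P)}+R(P)$ over $P\in\mcl L'$.
\EndFor
\end{algorithmic}
\end{algorithm}

The following form of the usual analysis \cite{Haz} needs no differentiability of $R$.

\begin{lemma}\label{lem:rftl}
Let $\mcl K\subseteq\pi(\mcl L)$ be nonempty, compact and convex, and let $c,D>0$.
Suppose that $R$ is continuous and convex on $\mcl L$, varies by at most $D^2$, and satisfies
\[
\inner E{\pi(P)-\pi(Q)}^2\le c\,\Delta_R(P,Q)\qquad\text{for all }P,Q\in\mcl L\text{ and }E\in\mcl E\ .
\]
Then Algorithm~\ref{alg} with $\eta=2D/\sqrt{cT}$ has $\mcl R_T\le D\sqrt{cT}$.
\end{lemma}

For the lower bounds, say that $\mcl K$ \emph{shatters} co-objects $E^{(1)},\dots,E^{(N)}$ if for every $z\in\{0,1\}^N$ some $J\in\mcl K$ has $\inner{E^{(i)}}J=z_i$ for all $i$.
Random labels turn shattering into regret, as in \cite{BPS}.

\begin{lemma}\label{lem:shatter}
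If $\mcl K$ shatters $N\ge1$ co-objects, then $\Reg(\mcl K)\ge\frac14\min\{T,\sqrt{NT}\}$.
\end{lemma}

Both lemmas are standard, and we prove them in Appendix~\ref{app}.
The remaining work is to construct large shattered sets (Section~\ref{sec:exchange}) and suitable lifts (Sections~\ref{sec:gram}--\ref{sec:copies}).

\section{Preliminaries}

\subsection{Linear algebra notation and terminology}

All spaces are finite-dimensional, with standard basis vectors $e_a$.
We write $\Lin$, $\Herm$, $\Pos$ and $\Den$ for the linear, Hermitian, positive semidefinite and density operators on a space.
The inner product is $\inner AB=\Tr(A^*B)$, with norm $\|\cdot\|_2$.
Transposes $A\tp$ and conjugates $\overline A$ refer to the standard basis, and we reorder tensor factors when convenient.
The maximally entangled unit vector $\phi\propto\sum_ae_a\otimes e_a$ satisfies $(A\otimes\overline A)\phi=\phi$ for every unitary $A$.

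The Choi matrix of a linear map $\Phi$ is $\sum_{a,b}\Phi(e_ae_b^*)\otimes e_ae_b^*$.
It is positive semidefinite exactly when $\Phi$ is completely positive.
Sums, adjoints, compositions and tensor products of completely positive maps are completely positive \cite{Wat}.

If $K$ is the Choi matrix of a channel with output space $\mcl Y$, then $\Tr_{\mcl Y}K=\id$ and
\begin{equation}\label{eq:choi}
K\le k\id\ ,\qquad\text{and}\qquad K\le\id\ \text{ if all outputs are diagonal.}
\end{equation}
Indeed, the average of the conjugates of $K$ by the $k^2$ Weyl operators on $\mcl Y$ is $\id/k$, and one term of this average is $K/k^2$.
If the outputs are diagonal, then $K$ is block diagonal, with positive semidefinite blocks that sum to $\id$.

\subsection{Entropic quantities and their properties}

Let $S(P)=-\Tr(P\ln P)$, and let $D(P\|Q)$ denote the relative entropy of density operators.
We use data processing, and the following consequence of subadditivity and the Araki--Lieb inequality \cite{Wat}:
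\begin{equation}\label{eq:al}
|S(P)-S(\Tr_{\mcl W}P)|\le\ln\dim\mcl W\qquad\text{for }P\in\Den(\mcl W\otimes\mcl W')\ .
\end{equation}
We also need a standard variant of Pinsker's inequality, with a second moment in place of the operator norm.

\begin{lemma}\label{lem:moment}
Let $P,Q$ be density operators, and let $O$ be Hermitian with $\inner{O^2}P\le V$ and $\inner{O^2}Q\le V$.
Then $\inner O{P-Q}^2\le16V\Delta_{-S}(P,Q)$.
\end{lemma}
\begin{proof}
Put $P'=(P+Q)/2$, so that $\Delta_{-S}(P,Q)=\frac12D(P\|P')+\frac12D(Q\|P')$.
Measure $P$ and $P'$ in an eigenbasis of $O$, with eigenvalues $o_i$, to get distributions $p$ and $p'$.
Data processing and $-\ln z\ge1-z$ give $D(P\|P')\ge\sum_i(\sqrt{p_i}-\sqrt{p'_i})^2$.
By Cauchy--Schwarz,
\[
\tfrac12|\inner O{P-Q}|
=\Bigl|\sum_io_i\bigl(\sqrt{p_i}+\sqrt{p'_i}\bigr)\bigl(\sqrt{p_i}-\sqrt{p'_i}\bigr)\Bigr|
\le2\sqrt{V\,D(P\|P')}\ .
\]
The same holds with $D(Q\|P')$ on the right. Square the two inequalities and average them.
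\end{proof}

\section{Quantum applications}\label{sec:apps}

This section collects consequences of the main results.
They use the following count of shattered co-objects, which we prove in Section~\ref{sec:exchange}.

\begin{proposition}\label{prop:count}
Let $n,k\ge2$. Using only channels that begin by measuring their inputs in the standard basis,
\begin{enumerate}
\item[(a)] $\LOSE$ shatters at least $nk^2/32$ co-objects if $k\le\sqrt n$;
\item[(b)] $\LOSE$ shatters at least $n^2\ln k/(96\ln n)$ co-objects if $k\ge\sqrt n$;
\item[(c)] $\LOSEc$ shatters at least $nk/8$ co-objects if $k\le n$;
\item[(d)] the deterministic classical product channels shatter $n\lfloor\log_2k\rfloor$ co-objects.
\end{enumerate}
\end{proposition}

\subsection{Learning Bell correlations}

When both inputs are measured in the standard basis and both outputs are classical, a bipartite channel is a correlation $p(a,b\,|\,x,y)$ with $n$ questions and $k$ answers per party.
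Let $\mathrm{Loc}\subseteq\LOSR$ be the set of local correlations, and let $\mathrm Q\subseteq\LOSEc$ be the closure of the set of quantum correlations.

\begin{corollary}[Online learning of correlations]
For $2\le k\le n$,
\[
\Reg(\mathrm{Loc})=\Theta(\min\{T,\sqrt{nT\ln k}\})
\qquad\text{and}\qquad
\Reg(\mathrm Q)=\Theta(\min\{T,\sqrt{nkT}\})\ .
\]
\end{corollary}
\begin{proof}
The upper bounds of Theorems~\ref{thm:lose} and~\ref{thm:losr} apply to compact convex subsets.
For the lower bounds, combine Lemma~\ref{lem:shatter} with Proposition~\ref{prop:count}(c) and (d).
\end{proof}

Thus the rate of \cite{ACLR}, which is a computational barrier for classical labelings, is the true minimax rate for quantum correlations.

\subsection{Learning channels with large outputs}

We first record a simple benchmark for bipartite channels without locality constraints.

\begin{lemma}\label{lem:all}
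Every nonempty compact convex set $\mcl K$ of bipartite channels has $\Reg(\mcl K)\le8n\sqrt{T\ln k}$.
If $\mcl K$ contains all non-signalling correlations, then $\Reg(\mcl K)=\Theta(\min\{T,n\sqrt{T\ln k}\})$.
\end{lemma}
\begin{proof}
Take $\mcl L=\mcl K/n^2$, $\pi(P)=n^2P$ and $R=-S$.
All states in $\mcl L$ have the same marginal on the inputs, so $D^2=4\ln k$ is admissible by \eqref{eq:al}.
Since $E^2\le E$, the observable $O=n^2E$ has $\inner{O^2}P\le n^2$ on $\mcl L$.
Lemmas~\ref{lem:moment} and~\ref{lem:rftl} with $c=16n^2$ give the upper bound.

For the lower bound, let the outputs be uniformly random strings of $\lfloor\log_2k\rfloor$ bits whose XOR is a prescribed function of the two questions, as in \cite{PR}.
These non-signalling correlations shatter $n^2\lfloor\log_2k\rfloor$ co-objects, and Lemma~\ref{lem:shatter} applies.
\end{proof}

Lemmas~\ref{lem:all} and~\ref{lem:shatter} and Proposition~\ref{prop:count}(b) give the next statement.

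\begin{corollary}[Online learning of entangled channels with large outputs]
For $n,k\ge2$ with $k\ge\sqrt n$,
\[
\frac1{40}\min\Bigl\{T,\ n\sqrt{\frac{T\ln k}{\ln n}}\Bigr\}\le\Reg(\LOSE)\le\min\{T,8n\sqrt{T\ln k}\}\ .
\]
In particular, $\Reg(\LOSE)$ is within a factor $O(\sqrt{\ln n})$ of the regret for all bipartite channels.
\end{corollary}

\subsection{Learning with few mistakes}

Suppose that there is a true channel $J\in\mcl K$ and that $\inner{E_t}J$ is revealed after each round.
A \emph{mistake} is a prediction that is off by more than $1/3$.

\begin{corollary}[Mistake bounds]
For $2\le k\le\sqrt n$, the optimal worst-case number of mistakes of a deterministic learner is $\Theta(nk^2)$ for $\LOSE$ and $\Theta(n\ln k)$ for $\LOSR$.
\end{corollary}
\begin{proof}
On each shattered co-object, the adversary can answer with whichever of $0$ and $1$ is farther from the prediction.
Proposition~\ref{prop:count} then gives the lower bounds.
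Conversely, given a regret bound $\sqrt{NT}$, run the learner with horizon $T=\lceil9N\rceil$ and the absolute loss, updating only after mistakes.
If $T$ mistakes occurred, the regret would exceed $T/3\ge\sqrt{NT}$.
\end{proof}

\section{Storing a table in commutation relations}\label{sec:exchange}

Let $\Gamma$ be a finite vector space over $\F_2$, and let $f:\Gamma\to\F_2$ satisfy $f(0)=0$.
Fix a total order on $\Gamma$.
On a register with one qubit for each element of $\Gamma$, define
\begin{equation}
P_s=X_s\prod_{t<s}Z_t^{f(s+t)}\qquad(s\in\Gamma)\ ,
\end{equation}
where $X_s$ and $Z_s$ are the Pauli operators on qubit $s$.
Each $P_s$ is a real symmetric involution.
For $t<s$, the only qubit on which $P_s$ and $P_t$ can fail to commute is qubit $t$. Hence
\begin{equation}\label{eq:comm}
P_sP_t=(-1)^{f(s+t)}P_tP_s\qquad\text{for all }s,t\in\Gamma\ .
\end{equation}
Adjoin a \emph{control register} $\C^\Gamma$, of $\log_2|\Gamma|$ qubits, and define the real symmetric involutions
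\begin{equation}
U_u=\sum_{w\in\Gamma}e_we_w^*\otimes P_{w+u}\qquad(u\in\Gamma)\ .
\end{equation}
Call a unitary $W$ on $\C^\Gamma$ a \emph{$g$-shift} if $We_w=c_we_{w+g}$ for all $w$, with arbitrary phases $c_w$.

\begin{lemma}[Exchange phase]\label{lem:exchange}
Let $\phi$ be the maximally entangled vector on two copies of the space on which $U_u$ acts, and let $\psi_{u,v}=(U_u\otimes U_v)\phi$.
For every $(u+v)$-shift $W$,
\begin{equation}
(W\otimes\overline W)\,\psi_{u,v}=(-1)^{f(u+v)}\psi_{u,v}\ ,
\end{equation}
where $W$ and $\overline W$ act on the two control registers.
\end{lemma}
\begin{proof}
Put $g=u+v$. Since $w+g+u=w+v$ and $w+g+v=w+u$,
\begin{align*}
A:=U_u(W\otimes\id)U_u&=\sum_wc_w\,e_{w+g}e_w^*\otimes P_{w+v}P_{w+u}\ ,\\
U_v(W\otimes\id)U_v&=\sum_wc_w\,e_{w+g}e_w^*\otimes P_{w+u}P_{w+v}\ .
\end{align*}
We have $(w+u)+(w+v)=g$ for every $w$, so by \eqref{eq:comm} the second operator is $(-1)^{f(g)}A$.
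As $U_v$ is real, it follows that $U_v(\overline W\otimes\id)U_v=(-1)^{f(g)}\overline A$.
Because $A$ is unitary,
\[
(W\otimes\overline W)\psi_{u,v}=(-1)^{f(g)}(U_u\otimes U_v)(A\otimes\overline A)\phi=(-1)^{f(g)}\psi_{u,v}\ .\qedhere
\]
\end{proof}

Releasing the whole control registers would not give the optimal dependence on $k$.
We shorten the outputs twice.
First, each party measures the part of the observable that it already knows.
Second, we use the freedom in the phases $c_w$ to halve what remains, as in superdense coding \cite{BW}.

\begin{proof}[Proof of Theorem~\ref{thm:table}]
Take $\Gamma=\F_2^m\times\F_2^m\times\F_2$ and $f(x,y,c)=c\,M(x,y)$.
Then $\phi$ consists of $2^{2m+1}+2m+1$ EPR pairs, and each control register splits into three blocks of $m$, $m$ and $1$ qubits.
Alice applies $U_{(x,0,1)}$ and Bob applies $U_{(0,y,0)}$.
By Lemma~\ref{lem:exchange}, their state is an eigenvector of $W\otimes\overline W$ with eigenvalue $(-1)^{M(x,y)}$ for every $(x,y,1)$-shift $W$.

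(a) Take $W=X^x\otimes X^y\otimes X$, where $X^xe_w=e_{w+x}$.
The parties measure their control registers in the Hadamard basis and obtain $(a_1,a_2,a_3)$ and $(b_1,b_2,b_3)$.
With certainty,
\[
(a_1+b_1)\cdot x+(a_2+b_2)\cdot y+a_3+b_3=M(x,y)\ .
\]
Alice outputs $\alpha(z)=a_2\cdot z+(a_1\cdot x+a_3)$, and Bob outputs $\beta(z)=b_1\cdot z+(b_2\cdot y+b_3)$.

(b) Index the Hermitian Pauli operators on $q$ qubits as $\Sigma_z$, $z\in\F_2^{2q}$, so that $\Sigma_z\Sigma_w$ equals $\Sigma_{z+w}$ up to a phase.
Let $\phi_q$ be the state of $q$ EPR pairs.
The Bell vectors $(\Sigma_w\otimes\id)\phi_q$ form an orthonormal basis, so $Be_w=(\Sigma_w\otimes\id)\phi_q$ defines a unitary $B$ on $m$ qubits.
Then $V_z=B^*(\Sigma_z\otimes\id)B$ is a Hermitian $z$-shift.
Take $W=V_x\otimes V_y\otimes X$.

Alice measures $V_x\otimes X$ on her first and third blocks and records the outcome $(-1)^a$ in a qubit $e_a$.
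She applies $B$ to her second block, and outputs its first $q$ qubits together with $e_a$.
Bob measures $\overline{V_y}\otimes X$ on his second and third blocks and records the outcome in the same way.
He applies $\overline B$ to his first block, and outputs its first $q$ qubits together with his record.
Measuring
\[
(\Sigma_y\otimes Z)\otimes(\overline{\Sigma_x}\otimes Z)
\]
on the outputs then amounts to measuring $W\otimes\overline W$ on the control registers, and gives $(-1)^{M(x,y)}$.
\end{proof}

\begin{remark}
In both parts, the output of each single party is maximally mixed, whatever $M$ is.
Knowing the two marginal channels in advance would therefore not help the learner.
\end{remark}

\begin{proof}[Proof of Proposition~\ref{prop:count}]
Preparing a standard basis input $e$ and testing a projection $\Pi$ on the outputs is the co-object $\Pi\otimes ee^*\in\mcl E$.
All co-objects below have this form.

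Suppose $2^m\le n$ and put $h=\lfloor n/2^m\rfloor\ge n/2^{m+1}$.
Label $h2^m$ of the basis inputs by pairs $(i,x)$ with $1\le i\le h$ and $x\in\F_2^m$.
Given tables $M_1,\dots,M_h$, a party with input $(i,x)$ follows Theorem~\ref{thm:table} for the table $M_i$.
On any other basis input it outputs $e_1$.
This is a valid strategy because the shared state does not depend on the table.
The co-object indexed by $(i,x,y)$ prepares the inputs $(i,x)$ and $(i,y)$, and accepts if the retrieved bit is $1$.
It does not depend on the tables, and it accepts with probability $M_i(x,y)$.
Hence $h4^m\ge n2^m/2$ co-objects are shattered, provided that the outputs fit in $\C^k$.
If $j$ outputs fit side by side, then $j$ independent copies of the construction shatter $j$ times as many.

For (a), use Theorem~\ref{thm:table}(b) with $q=\lfloor\log_2k\rfloor-1$.
Then $2^{q+1}\le k$ and $k^2/16\le4^q\le n$.

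For (b), use Theorem~\ref{thm:table}(b) with $q=\min\{\lfloor\log_2k\rfloor-1,\lfloor\log_4n\rfloor\}$, so that $n/16\le4^q\le n$.
Take $j=\lfloor\log_2k/(q+1)\rfloor\ge1$ copies.
Since $q+1\le\frac32\log_2n$, we have $j\ge\ln k/(3\ln n)$, and the count is at least $jn^2/32$.

For (c), use Theorem~\ref{thm:table}(a) with $m=\lfloor\log_2k\rfloor-1$.
Then $2^{m+1}\le k$ and $k/4\le2^m\le n$.

For (d), let Alice output an arbitrary string of $\lfloor\log_2k\rfloor$ bits for each of her $n$ inputs, and let each co-object read one bit.
\end{proof}

\section{Entangled channels as Gram matrices}\label{sec:gram}

Let $\mcl V=\Herm(\mcl Z)$, regarded as a real Euclidean space, so that $\mcl V\otimes\mcl V=\Herm(\mcl Z\otimes\mcl Z)$.
We call an operator on $\mcl V$ completely positive if its complex-linear extension to $\Lin(\mcl Z)$ is.
For a symmetric operator
\[
G=\begin{bmatrix}G_1&F\\F\tp&G_2\end{bmatrix}
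\]
on $\mcl V\oplus\mcl V$, define $\pi(G)\in\mcl V\otimes\mcl V$ by $\inner{H\otimes H'}{\pi(G)}=\inner H{F(H')}$ for all $H,H'\in\mcl V$.

\begin{definition}\label{def:gram}
The set $\mcl G_\kappa$ consists of all positive semidefinite $G$ such that, for $i=1,2$,
\begin{enumerate}
\item[(i)] $G_i$ is completely positive;
\item[(ii)] $\inner{\id_{\mcl Y}\otimes A}{G_i(\id_{\mcl Y}\otimes A')}=\Tr(A)\Tr(A')$ for all $A,A'\in\Herm(\mcl X)$;
\item[(iii)] the trace of $G_i$, as an operator on $\mcl V$, is at most $\kappa n$.
\end{enumerate}
\end{definition}

These conditions are closed and convex, and they bound the trace of $G$. So $\mcl G_\kappa$ is compact and convex.

\begin{lemma}\label{lem:lift}
$\LOSE\subseteq\pi(\mcl G_k)$ and $\LOSEc\subseteq\pi(\mcl G_1)$.
\end{lemma}
\begin{proof}
Let $\kappa=k$ in the first case and $\kappa=1$ in the second.
Since $\pi(\mcl G_\kappa)$ is closed, it suffices to treat a channel $J$ with a finite-dimensional shared state.
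By absorbing a purification and local isometries into the two local channels, we may assume that this state is $\sum_a\sqrt{\lambda_a}\,e_a\otimes e_a\in\mcl A\otimes\mcl A$.
Put $\rho=\sum_a\lambda_ae_ae_a^*$.

Write the Choi matrices of the local channels as $K_i=\sum_{a,b}K_i^{ab}\otimes e_ae_b^*\in\Pos(\mcl Z\otimes\mcl A)$.
Then
\begin{equation}\label{eq:link}
J=\sum_{a,b}\sqrt{\lambda_a\lambda_b}\,K_1^{ab}\otimes K_2^{ab}
\qquad\text{and}\qquad
\Tr_{\mcl Y}K_i^{ab}=\delta_{ab}\id_{\mcl X}\ .
\end{equation}
We split the weights evenly between the two parties and between the two sides of each operator, by setting
\[
\widetilde K_i=(\id\otimes\rho^{1/4})K_i(\id\otimes\rho^{1/4})\ .
\]
This is the Choi matrix of the completely positive map $e_ae_b^*\mapsto(\lambda_a\lambda_b)^{1/4}K_i^{ab}$.
Let $\Theta_i:\Lin(\mcl Z)\to\Lin(\mcl A)$ be the adjoint of that map.
It is completely positive, and the $(b,a)$ entry of $\Theta_i(H)$ is $(\lambda_a\lambda_b)^{1/4}\Tr(HK_i^{ab})$.
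By \eqref{eq:link}, for $H,H'\in\mcl V$ and $A\in\Herm(\mcl X)$,
\begin{equation}\label{eq:theta}
\inner{H\otimes H'}J=\inner{\Theta_1(H)}{\Theta_2(H')\tp}
\qquad\text{and}\qquad
\Theta_i(\id_{\mcl Y}\otimes A)=\Tr(A)\,\rho^{1/2}\ .
\end{equation}

Define the real-linear map $\Theta:\mcl V\oplus\mcl V\to\Herm(\mcl A)$ by $\Theta(H,H')=\Theta_1(H)+\Theta_2(H')\tp$, and let $G=\Theta^*\Theta\ge0$.
The first identity in \eqref{eq:theta} says that $\pi(G)=J$.
Transposition is an isometry of $\Herm(\mcl A)$, so $G_i=\Theta_i^*\Theta_i$ for both values of $i$. This gives (i).
The second identity in \eqref{eq:theta} and $\Tr\rho=1$ give (ii).

For (iii), note that an orthonormal basis of $\mcl V$ is also a complex orthonormal basis of $\Lin(\mcl Z)$.
Hence the trace of $G_i$ is the squared Hilbert--Schmidt norm of $\Theta_i$, which equals that of its adjoint, namely $\Tr(\widetilde K_i^2)$.
By \eqref{eq:choi} we have $\widetilde K_i\le\kappa\,\id\otimes\rho^{1/2}$. Therefore
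\[
\Tr(\widetilde K_i^2)\le\kappa\Tr\bigl(\widetilde K_i(\id\otimes\rho^{1/2})\bigr)=\kappa\Tr\bigl(K_i(\id\otimes\rho)\bigr)=\kappa n\ .\qedhere
\]
\end{proof}

\section{A Pinsker-type inequality for the log-determinant}

We begin with the estimate in which complete positivity is used.

\begin{lemma}\label{lem:local}
Let $G\in\mcl G_\kappa$ and put $Y_i=G_i+\frac1k\id_{\mcl V}$.
Then $\inner E{(Y_1\otimes Y_2)(E)}\le4$ for every $E\in\mcl E$.
\end{lemma}
\begin{proof}
Choose a state $\sigma$ with $0\le E\le\widehat E:=\id_{\mcl Y\otimes\mcl Y}\otimes\sigma$.
Each $Y_i$ is completely positive, so $Y_1\otimes Y_2$ is a positive map. Thus
\[
\inner E{(Y_1\otimes Y_2)(E)}\le\inner{\widehat E}{(Y_1\otimes Y_2)(E)}\le\inner{\widehat E}{(Y_1\otimes Y_2)(\widehat E)}\ .
\]
By Definition~\ref{def:gram}(ii) and $\Tr\id_{\mcl Y}=k$,
\[
\inner{\id_{\mcl Y}\otimes A}{Y_i(\id_{\mcl Y}\otimes A')}=\Tr(A)\Tr(A')+\Tr(AA')\ .
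\]
Expanding $\sigma$ as a sum of tensor products of Hermitian operators, we obtain
\[
\inner{\widehat E}{(Y_1\otimes Y_2)(\widehat E)}=(\Tr\sigma)^2+\Tr(\sigma_1^2)+\Tr(\sigma_2^2)+\Tr(\sigma^2)\le4\ ,
\]
where $\sigma_1$ and $\sigma_2$ are the marginals of $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pinsker}]
In view of Lemma~\ref{lem:lift}, only the inequality remains.
Fix an orthonormal basis $(H_\mu)$ of $\mcl V$, write $E=\sum_{\mu,\nu}r_{\mu\nu}H_\mu\otimes H_\nu$, and set
\[
L=\begin{bmatrix}0&r\\0&0\end{bmatrix}\ ,\qquad
\delta=\inner E{\pi(G')-\pi(G)}=\inner L{G'-G}\ .
\]
For $s\in[0,1]$, let $G(s)=(1-s)G+sG'\in\mcl G_\kappa$ and $h(s)=R(G(s))$.
Let $Y=G(s)+\frac1k\id$, with diagonal blocks $Y_1$ and $Y_2$.
Differentiating the log-determinant twice gives
\[
h''(s)=\bigl\|Y^{-1/2}(G'-G)Y^{-1/2}\bigr\|_2^2\ .
\]
Since $Y_1$ and $Y_2$ are real symmetric matrices, Lemma~\ref{lem:local} gives
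\[
\bigl\|Y^{1/2}LY^{1/2}\bigr\|_2^2=\Tr(L\tp YLY)=\Tr(r\tp Y_1rY_2)=\inner E{(Y_1\otimes Y_2)(E)}\le4\ .
\]
By Cauchy--Schwarz, $\delta^2\le4h''(s)$ for all $s\in[0,1]$.
Hence $h(s)-\delta^2s^2/8$ is convex, and
\[
\Delta_R(G,G')=\tfrac12h(0)+\tfrac12h(1)-h(\tfrac12)\ge\delta^2/32\ .\qedhere
\]
\end{proof}

\section{A second moment bound for product channels}\label{sec:copies}

\begin{proof}[Proof of Lemma~\ref{lem:copies}]
Let $\mcl L$ be the convex hull of the states
\begin{equation}\label{eq:prod}
P=(J_1/n)^{\otimes n}\otimes(J_2/n)^{\otimes n}\ ,
\end{equation}
where $J_1$ and $J_2$ range over the Choi matrices of channels from $\mcl X$ to $\mcl Y$.
This set is compact.
Let $\pi(P)$ be $n^2$ times the marginal of $P$ on Alice's first copy and Bob's first copy.
Then $\pi(\mcl L)=\LOSR$.
Every state in $\mcl L$ is maximally mixed on the $2n$ input registers, and the output registers have total dimension $k^{2n}$.
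By \eqref{eq:al}, the entropy varies by at most $4n\ln k$ on $\mcl L$.

Fix $E$ with $0\le E\le\id\otimes\sigma$.
Let $E_{ij}$ denote $E$ acting on Alice's $i$th copy and Bob's $j$th copy, and put $O=\sum_{i,j=1}^nE_{ij}$.
We claim that
\begin{equation}\label{eq:claim}
\inner OP=\inner E{\pi(P)}\qquad\text{and}\qquad\inner{O^2}P\le4\qquad\text{for all }P\in\mcl L\ .
\end{equation}
By linearity we may assume \eqref{eq:prod}.
Put $p=\inner E{J_1\otimes J_2}\in[0,1]$.
Each $E_{ij}$ has expectation $p/n^2$, which proves the first assertion.

For the second, split the sum of the terms $\Tr(E_{ij}E_{i'j'}P)$ into four groups.
\begin{itemize}
\item If $i\ne i'$ and $j\ne j'$, the term equals $p^2/n^4$. There are fewer than $n^4$ such terms.
\item If $i=i'$ and $j=j'$, the term is at most $p/n^2$, because $E^2\le E$. There are $n^2$ such terms.
\item If $i=i'$ and $j\ne j'$, the term equals $\inner{\widetilde E^2}{J_1}/n^3$, where
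\[
\widetilde E=\Tr_{\mathrm{Bob}}\bigl[(\id\otimes J_2^{1/2})E(\id\otimes J_2^{1/2})\bigr]\ .
\]
Since $\Tr_{\mcl Y}J_2=\id$, we have $0\le\widetilde E\le\id_{\mcl Y}\otimes\sigma_1\le\id$, where $\sigma_1$ is Alice's marginal of $\sigma$.
The term is therefore at most $\inner{\widetilde E}{J_1}/n^3=p/n^3$. There are fewer than $n^3$ such terms.
\item The case $i\ne i'$ and $j=j'$ is symmetric to the previous one.
\end{itemize}
Each group contributes at most $1$, which proves \eqref{eq:claim}.
Lemma~\ref{lem:moment} with $V=4$ completes the proof.
\end{proof}

\section{Minimax regret when learning bipartite channels}\label{sec:final}

We can now assemble the main theorems.

\begin{proof}[Proof of Theorem~\ref{thm:lose}]
For $G\in\mcl G_\kappa$ we have
\[
0\le\ln\det(\id+kG)\le k\Tr G\le2k\kappa n\ .
\]
By Theorem~\ref{thm:pinsker}, Lemma~\ref{lem:rftl} applies with $c=32$ and $D^2=2k\kappa n$.
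The regret is at most $8\sqrt{k\kappa nT}$, and the values $\kappa=k$ and $\kappa=1$ give the two upper bounds.
This argument uses no relation between $n$ and $k$, and it applies to every nonempty compact convex subset.

The lower bounds follow from Lemma~\ref{lem:shatter} and Proposition~\ref{prop:count}(a) and (c), since $4\sqrt{32}<23$ and $4\sqrt8<12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:losr}]
By Lemma~\ref{lem:copies}, Lemma~\ref{lem:rftl} applies with $R=-S$, $c=64$ and $D^2=4n\ln k$, again to every nonempty compact convex subset.
The regret is at most $16\sqrt{nT\ln k}$.
The lower bound follows from Lemma~\ref{lem:shatter} and Proposition~\ref{prop:count}(d).
\end{proof}

\begin{remark}\label{rem:sdp}
The upper bounds in Theorem~\ref{thm:lose} also hold for the larger set of all bipartite channels in $\pi(\mcl G_\kappa)$, by the same proof.
For that set, each step of Algorithm~\ref{alg} is a log-determinant optimization under explicit semidefinite constraints of size polynomial in $n$ and $k$.
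The hypotheses are then channels, but they need not lie in $\LOSE$.
\end{remark}

\appendix
\section{Proofs of Lemmas~\ref{lem:rftl} and~\ref{lem:shatter}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:rftl}]
The set $\mcl L'$ is compact and convex, and $\pi(\mcl L')=\mcl K$.
Put $g_t(P)=\inner{\nabla_t}{\pi(P)}$ and $F_t=R+\eta\sum_{s\le t}g_s$, so that $P_{t+1}$ minimizes $F_t$ for $t\ge0$.
For $P\in\mcl L'$, comparing $P_{t+1}$ with the midpoint of $P$ and $P_{t+1}$ gives
\[
F_t(P)-F_t(P_{t+1})\ge F_t(P)+F_t(P_{t+1})-2F_t\bigl(\tfrac{P+P_{t+1}}2\bigr)=2\Delta_R(P,P_{t+1})\ .
\]
Apply this to $F_t$ with $P=P_t$ and to $F_{t-1}$ with $P=P_{t+1}$, and add the results.
With $\delta_t=g_t(P_t)-g_t(P_{t+1})$, and using $|\ell_t'|\le1$, we get
\[
\eta\delta_t\ge4\Delta_R(P_t,P_{t+1})\ge4\delta_t^2/c\ ,\qquad\text{so}\qquad\delta_t\le c\eta/4\ .
\]
Next, $F_t(P_{t+1})\ge F_{t-1}(P_t)+\eta g_t(P_{t+1})$.
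Summing over $t$ shows that, for every $P\in\mcl L'$,
\[
R(P_1)+\eta\sum_{t=1}^Tg_t(P_{t+1})\le F_T(P_{T+1})\le R(P)+\eta\sum_{t=1}^Tg_t(P)\ .
\]
By convexity of the losses, the regret against $\pi(P)$ is at most
\[
\sum_{t=1}^T\bigl(g_t(P_t)-g_t(P)\bigr)\le\frac{c\eta T}4+\frac{D^2}\eta=D\sqrt{cT}\ .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shatter}]
Put $N'=\min\{N,T\}$, and divide the rounds into $N'$ groups, each of size at least $\lfloor T/N'\rfloor\ge T/(2N')$.
In the $i$th group, present $E^{(i)}$ with the losses $\ell_t(z)=|z-b_t|$, where the $b_t$ are independent uniform bits.
Any prediction in $[0,1]$ made before $b_t$ is revealed has expected loss $1/2$.

By shattering, one object in $\mcl K$ agrees with a majority label in every group.
On a group of size $L$, its loss is $\frac L2-\frac12|\sum_t(-1)^{b_t}|$.
Khintchine's inequality \cite{Sza} states that a sum of $L$ independent uniform signs has expected absolute value at least $\sqrt{L/2}$.
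The expected regret is therefore at least $\frac{N'}2\sqrt{T/(4N')}=\frac14\sqrt{N'T}$.
\end{proof}

\end{document}
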